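# Approximating Permutation p-values of Real-valued Itemsets to Relative Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** Copula support extends itemset support to real-valued data. An itemset is judged by comparing its support with a model in which the blocks of a partition of the items are independent. The permutation test gives a valid $p$-value for this comparison. However, the value is often too small to simulate, and with three or more blocks it is a count of hypergraph matchings.

We give a randomized algorithm that approximates the upper-tail $p$-value within a factor $1\pm\varepsilon$ in time $2^{(M\log N)^{O(1)}}\mathrm{poly}(1/\varepsilon)$, where $M$ is the size of the itemset and $N$ is the number of transactions. This holds for every dataset and every partition, however small the $p$-value is. The time is quasi-polynomial for itemsets of polylogarithmic size. A second algorithm runs in polynomial time when the number of blocks is fixed and the support is a fixed amount below its largest possible value. We also obtain quasi-polynomial time for the upper tail of Kendall's coefficient of concordance with polylogarithmically many rankings.

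## I. Introduction

A pattern miner reports more itemsets than anyone can read, so the itemsets have to be ranked by how surprising they are. For real-valued data, Tatti [1] introduced the copula support, which is the average support under random thresholds. He compared it with two null hypotheses: that all items are independent, and that the blocks of some partition of the itemset are independent.

Both comparisons produce a $z$-score. What we would like to know is the probability that the null model yields a support as large as the observed one, and the $z$-scores do not tell us this. Tatti points out that his partition score cannot be read as a $p$-value. His independence score is asymptotically Gaussian, but the reported scores run into the hundreds, where a central limit theorem says nothing.

There is an exact answer: shuffle the transactions separately in each block, and take the probability that the support does not decrease. Two things make this number hard to compute. Simulation needs about $1/p$ shuffles, and $p$ can be exponentially small. Moreover, a shuffle of $L$ blocks is a perfect matching in an $L$-partite hypergraph, so for $L\ge3$ the algorithms for permanents do not apply. We know of no earlier method for $L\geq 3$ that guarantees a relative error in time subexponential in $N$.

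In this paper we approximate the upper-tail $p$-value to relative error $\varepsilon$ in randomized time $2^{(M\log N)^{O(1)}}\mathrm{poly}(1/\varepsilon)$, with no assumption on the data. Small $M$ is the case that occurs in mining, since a frequent itemset of size $M$ comes with $2^M$ frequent subsets. For a fixed number of blocks, and supports a fixed amount below the maximum, we obtain polynomial time. These are complexity results. The exponents are large and we report no experiments.

The main algorithm splits the rows into four parts, each of at most half the size. There are exponentially many ways to share the values of the blocks among the parts. We show that only a few narrow ranges of values need to be shared, and that in each range a few power sums almost determine how likely a given sharing is. Hence we can enumerate the power sums, draw the rest at random, and recurse.

Section II fixes the notation and Section III states the results. Section IV proves a tail inequality, Section V constructs the split, and Section VI gives the main algorithm. The polynomial-time algorithm is in Section VII. Related work and concluding remarks follow in Sections VIII and IX.

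## II. Preliminaries and Notation

A dataset $D$ has $N\ge2$ real-valued transactions. Let $r_{ij}=(c-1)/(N-1)$, where $c$ is the rank of transaction $i$ in column $j$. Tied values receive their average rank. The *copula support* of an itemset $X$ is
$$cp(X;D)=\frac1N\sum_{i=1}^N\prod_{j\in X}r_{ij}.$$

We will work with a more general problem. An *instance* has $L\ge2$ blocks. Block $l$ has indices $1,\dots,N$ with integer *scores* $0\le a_l(1)\le\dots\le a_l(N)\le A_l$, where $A_l$ is a positive integer. A *subinstance* keeps the same number of indices from every block. We write
$$A=\prod_l A_l,\qquad V=NA,\qquad b=L+\lceil\log_2V\rceil .$$

A *row* is a tuple $p\in\{1,\dots,N\}^L$, and its value is $f(p)=\prod_l a_l(p_l)$. Rows are *disjoint* if they differ in every block. An *arrangement* $\pi$ is a set of $N$ disjoint rows, and its value is
$$S(\pi)=\sum_{p\in\pi}f(p)\in\{0,\dots,V\}.$$
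There are $(N!)^{L-1}$ arrangements. Let $\Omega(s)$ be the number of those with $S\ge s$. We call them *solutions*.

To *sort* a set $K$ of disjoint rows is to recombine their indices so that, for each $i$, the $i$th smallest indices of all blocks form a row. Take independent thresholds $R_l\in\{1,\dots,N+1\}$ with $\Pr(R_l\le j)=a_l(j)/A_l$ for $j\le N$. Then
$$\sum_{p\in K}f(p)=A\,\mathrm E\,|\{p\in K:p\ge R\}|\le A\,\mathrm E\min_l|\{p\in K:p_l\ge R_l\}|,\tag{1}$$
with equality if $K$ is sorted. So sorting is the best way to recombine $K$. We call the resulting increase the *gain* of $K$. The sorted arrangement has the largest value, $S_{\max}$.

An estimate is required to be correct with probability $3/4$, and $0<\varepsilon<1$. Taking the median of $O(\log(1/\zeta))$ runs reduces the failure probability to $\zeta$.

## III. Significance as a Counting Problem

Let $P=(P_1,\dots,P_L)$ be a partition of $X$. Obtain $D'$ from $D$ by permuting the transactions uniformly and independently in each block, keeping the columns of a block together. Define
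$$pv(X,P;D)=\Pr\big(cp(X;D')\ge cp(X;D)\big),\qquad pv(X;D)=\max_P pv(X,P;D),$$
where $P$ ranges over the partitions with at least two blocks. The partition into singletons corresponds to the score $z_{\rm IND}$ of [1], and the maximum corresponds to $z_{\rm PRT}$.

Suppose that the transactions are i.i.d. and the blocks of $P$ are independent. Shuffling then preserves the distribution of the columns in $X$, so $\Pr(pv(X,P;D)\le\alpha)\le\alpha$ for every $N$ [3, §15.2]. Consequently, $pv(X;D)$ is a valid $p$-value for the hypothesis that some partition has independent blocks.

*Example 1.* Take $20$ independent continuous items and $N=1000$. With probability $10^{-57}$ one transaction is the largest in every column, and then $cp\ge 10^{-3}$. The variance formula of [1] is at most $(1999/5994)^{20}$, so in this event $z_{\rm IND}>1800$. The Gaussian approximation gives such a score a probability below $10^{-700000}$.

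Our main result is the following.

**Theorem 1.** *For every instance and every integer $s$, a randomized algorithm estimates $\Omega(s)$ within a factor $1\pm\varepsilon$ in time $2^{O(b^{12})}\mathrm{poly}(1/\varepsilon)$.*

Away from the maximum we can do better.

**Theorem 2.** *Fix $L$ and $0<\delta\le1$. If $s\le S_{\max}-\delta NA$, a randomized algorithm estimates $\Omega(s)$ within a factor $1\pm\varepsilon$ in time polynomial in the input length and $1/\varepsilon$.*

We prove these in Sections VI and VII. For itemsets they give the following.

**Corollary 3.** *Let $|X|=M\geq 2$. Both $pv(X,P;D)$ and $pv(X;D)$ can be estimated within a factor $1\pm\varepsilon$ in time $2^{(M\log N)^{O(1)}}\mathrm{poly}(1/\varepsilon)$.*

*If $P$ has a fixed number of blocks, and $cp(X;D)$ is at least a fixed $\delta>0$ below the largest support of any shuffle, then $pv(X,P;D)$ can be estimated in time $\mathrm{poly}(N,M,1/\varepsilon)$.*

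*Proof.* Set $A_l=(2N-2)^{|P_l|}$, and let the scores of block $l$ be the integers $A_l\prod_{j\in P_l}r_{ij}$ in increasing order. A shuffle is a uniformly random arrangement with support $S/(NA)$, and $b=O(M\log N)$. There are at most $M^M$ partitions. ∎

Theorem 1 also covers a classical test. Kendall's coefficient of concordance [4], or equivalently Friedman's statistic, for $L$ rankings of $N$ objects is an increasing function of $W=\sum_{p\in\pi}\sum_{l<l'}p_lp_{l'}$.

**Corollary 4.** *For $L$ independent uniform rankings of $N\geq 2$ objects, $\Pr(W\ge w)$ can be estimated within a factor $1\pm\varepsilon$ in time $2^{(L\log N)^{O(1)}}\mathrm{poly}(1/\varepsilon)$.*

*Proof.* Take $a_l(j)=C+j$ with $C=N(N+1)^L$. Expanding the products gives $S=S_0+C^{L-2}W+Y$, where $S_0$ is constant and $0\le Y<C^{L-2}$. For an integer $w$, therefore, $W\ge w$ exactly when $S\ge S_0+C^{L-2}w$. ∎

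The restriction to the upper tail is necessary for general scores. The following is essentially due to Burkard, Rudolf and Woeginger [5]. We give a short proof in the Appendix.

**Proposition 5.** *With three blocks and scores bounded by a polynomial in $N$, it is NP-hard to decide whether any arrangement has $S\le s$.*

## IV. Tails When Swaps Are Small

A *frame* consists of $N$ labelled slots and a partition of each block into groups. Every slot is assigned one group of each block, and a group of size $m$ is assigned to $m$ slots. A *filling* gives each slot one index from each of its groups, using every index once. A filling is an arrangement with labelled rows, so it has a value $S$.

A *swap* $e$ is a group together with two of its slots. It changes a filling $x$ into the filling $x^e$ by exchanging the two indices. Let $m_e$ be the size of the group.

Let $\mu_\theta$ be the distribution on fillings proportional to $e^{\theta S}$. Thus $\mu_0$ is uniform. Put $\phi(\theta)=\mathrm E_{\mu_0}e^{\theta S}$. We call $\theta\ge0$ *admissible* if no swap changes $\theta S$ by more than $1/(32L)$.

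**Proposition 6.** *Let $\theta$ be admissible and $\mu=\mu_\theta$. For every function $h$ of the filling,*
$$\mathrm{Var}_\mu\, h\le 8\sum_e\frac1{m_e}\sum_{\{x,x^e\}}\frac{\mu(x)\mu(x^e)}{\mu(x)+\mu(x^e)}\big(h(x)-h(x^e)\big)^2 .$$

The proof is in the Appendix. The proposition yields a converse to the Chernoff bound $\mu_0(S\ge u)\le\phi(\theta)e^{-\theta u}$.

**Lemma 7.** *If $\theta$ is admissible and $u\le s$, then*
$$\mu_\theta(S\ge u)\,\mu_\theta(S<u)\,\phi(\theta)e^{-\theta u}\le4LN\,\mu_0(S\ge u),\tag{2}$$
$$\mu_\theta(S<u)\,\mu_0(S\ge s)\le4LN\,e^{-\theta(s-u)}\mu_0(S\ge u).\tag{3}$$

*Proof.* Apply Proposition 6 to the indicator of $S\ge u$. A pair contributes only if it can be written with $S(x)\ge u>S(x^e)$, and it then contributes at most $\mu_\theta(x^e)$. So each inner sum is at most $\mu_0(S\ge u)e^{\theta u}/\phi(\theta)$. Since $\sum_e1/m_e\le LN/2$, we obtain (2).

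For (3), combine (2) with $\mu_0(S\ge s)\le e^{-\theta s}\phi(\theta)\mu_\theta(S\ge u)$. ∎

## V. Splitting an Arrangement

In this section we show that every arrangement can be split so that the parts compete only for a few narrow ranges of scores. Let $G(\pi)$ be the largest gain of a set of at most $L$ rows of $\pi$. We call $\rho(p)=\sqrt{f(p)}$ the *height* of a row.

### A. Separating low rows from high rows

**Lemma 8.** *Let $\mathcal L$ and $\mathcal H$ be sets of rows of $\pi$, and let $G=G(\pi)$. Assume that $\rho(p)>\rho(q)+2L\sqrt G$ for all $p\in\mathcal H$ and $q\in\mathcal L$. Then there are a block $l$ and $k\in\{0,\dots,N\}$ such that $q_l\le k$ on $\mathcal L$ and $p_l>k$ on $\mathcal H$.*

*Proof.* Sorting two rows $p,q$ replaces them by their coordinatewise minimum $p\wedge q$ and maximum $p\vee q$. Since $f(p\wedge q)f(p\vee q)=f(p)f(q)$, the gain equals
$$\big(\rho(p\vee q)-\rho(p\wedge q)\big)^2-\big(\rho(p)-\rho(q)\big)^2 .$$
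The interval between the new heights contains the old heights. If the gain is at most $G$, this interval therefore extends at most $\sqrt G$ beyond them on either side.

The lemma is trivial if either set is empty. If it fails, then for each $l$ there are $p^l\in\mathcal H$ and $q^l\in\mathcal L$ with $p^l_l<q^l_l$. Let $p=\bigwedge_lp^l$ and $q=\bigvee_lq^l$. Then $p\le q$, so $\rho(p)\le\rho(q)$.

We can form $p$ from the distinct rows among $p^1,\dots,p^L$ by repeatedly sorting the current minimum with the next row. The gains of these steps are nonnegative and add up to at most $G$. Hence $\rho(p)\ge\min_{\mathcal H}\rho-L\sqrt G$. Likewise $\rho(q)\le\max_{\mathcal L}\rho+L\sqrt G$. This gives $\rho(p)>\rho(q)$, a contradiction. ∎

### B. Rules, plans and buckets

A *rule* is a tuple $(l_1,k_1,l_2,k_2,k_3)$ of two blocks and three thresholds in $\{0,\dots,N\}$. It colours a row $p$ by the first case that applies:

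- colour 1 if $p_{l_1}\le k_1$;
- colour 2 if $p_{l_2}>k_2$;
- colour 3 if $p_1\le k_3$;
- colour 4 otherwise.

An arrangement thus *induces* a colouring of all indices, in which each index takes the colour of its row.

We call a colouring of the indices *legal* if the following hold.

1. Each colour occurs equally often in all blocks, and at most $\lceil N/2\rceil$ times in each.
2. In block $l_1$, exactly the indices up to $k_1$ have colour 1.
3. In block $l_2$, among the indices not of colour 1, exactly those above $k_2$ have colour 2.
4. In block 1, among the indices of colour 3 or 4, exactly those up to $k_3$ have colour 3.

A legal colouring defines four subinstances. The arrangements that induce it are exactly the unions of one arrangement from each subinstance.

A *plan* consists of a rule, a set $K$ of at most $L$ disjoint rows, and two scores $a^-\le a^+$ from each block. We call $K$ the *anchor*. The number of plans is at most
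$$\Pi=L^2(N+1)^{L^2+2L+3}.$$

Let $\Lambda$ be a positive integer, to be fixed later. Note that $\Pi$ does not depend on it. A plan divides each block into *buckets* as follows.

1. The indices with score below $a^-$, equal to $a^-$, equal to $a^+$, and above $a^+$ form at most four buckets.
2. Classify each remaining score by the nearer of $a^-$ and $a^+$, breaking ties towards $a^-$, and by the $i$ for which its distance from that score lies in $[2^i,2^{i+1})$. Each class lies in an interval of length $2^i$. Cut this interval into $18L^2\Lambda$ equal pieces, each giving a bucket.
3. Cut the buckets at the thresholds of the rule, and make each index of the anchor a bucket of its own.

The total number $B$ of nonempty buckets is $O(b^4\Lambda)$, and also at most $LN$. The colour of a row depends only on its buckets.

For a bucket of block $l$, consider the rows of $\pi$ that use it. Write their values as $f(p)=a(p)y(p)$, where $a(p)=a_l(p_l)$ and $y(p)$ is the product of the other scores. The *spread* of the bucket is
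$$\omega=(\max a-\min a)(\max y-\min y),$$
taken over these rows.

We say that $\pi$ *fits* a plan if it contains the anchor, it induces a legal colouring, and every bucket is either of one colour or has spread at most $G/\Lambda$. Here $G$ is the gain of the anchor.

**Proposition 9.** *Every arrangement fits some plan.*

*Proof.* Take as the anchor a set of at most $L$ rows with gain $G=G(\pi)$. Let $r$ be the $\lceil N/2\rceil$th smallest height, and let $w=2L\sqrt G$.

Using Lemma 8, choose $(l_1,k_1)$ to separate $\{\rho<r-w\}$ from $\{\rho\ge r\}$. Choose $(l_2,k_2)$ to separate $\{\rho\le r\}$ from $\{\rho>r+w\}$. Choose $k_3$ to divide the rows not of colour 1 or 2 as evenly as possible. Rows of colour 1 have height below $r$ and rows of colour 2 have height above $r$, so the colouring is legal.

Now fix a block. Let $p^-$ have the smallest score $a^-$ among the rows not of colour 1. Let $p^+$ have the largest score $a^+$ among the rows not of colour 2. A row of height $r$ has neither colour, so $a^-\le a^+$. Scores below $a^-$ all have colour 1, and scores above $a^+$ all have colour 2. The buckets of $a^-$ and $a^+$ have spread zero.

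Write $y^\pm=y(p^\pm)$. We claim that
$$(a^+-a^-)(y^+-y^-)\le16L^2G .$$
This is clear if $y^+\le y^-$. Otherwise $r-w\le\rho(p^-)\le\rho(p^+)\le r+w$. By the inequality of arithmetic and geometric means, the left side is then at most $(\rho(p^+)-\rho(p^-))^2\le4w^2$.

Consider a row whose score $a$ lies in a class with parameter $i$. Exchanging its index in this block with that of $p^+$, or of $p^-$, increases $S$ by at most $G$. Hence
$$(a^+-a)(y-y^+)\le G\quad\text{and}\quad(a-a^-)(y^--y)\le G .$$
So $y\in[y^--2^{-i}G,\ y^++2^{-i}G]$, an interval of length at most $18L^22^{-i}G$. Within a bucket the scores vary by at most $2^i/(18L^2\Lambda)$, so the spread is at most $G/\Lambda$. The further cuts preserve both alternatives in the definition of fitting. ∎

## VI. Estimating the Tail

Throughout this section $N\geq 2$ and $s$ is an integer. We set
$$d=b+6,\qquad Q_0=32LNV^2,\qquad\gamma=\frac1{6LN\Pi},\qquad\Lambda=\Big\lceil32L\ln\frac{2Q_0}\gamma\Big\rceil .$$
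Then $\log\Pi=O(b^3)$, $\Lambda=O(b^4)$ and $B=O(b^8)$.

### A. Statistics needed from a bucket

The *signature* of a coloured bucket lists, for each colour, the number of its indices and the power sums of their scores of orders $1,\dots,d$. The signature of a full colouring lists the signatures of all buckets. In either case we write $[\sigma]$ for the set of colourings with the same signature as $\sigma$.

A bucket has $2^{O(b^3)}$ possible signatures, so a plan has at most $\Sigma=2^{O(b^{11})}$. Legality depends only on the signature, because the buckets are cut at the thresholds of the rule.

Fix a plan and a bucket. A *fibre* $F$ is the set of arrangements obtained from one arrangement by permuting the indices of this bucket among their rows. Within a fibre, the colours of the rows, the colourings of the other buckets, and the spread of this bucket are constant.

Let $F_\sigma$ consist of the members of $F$ that colour the bucket by $\sigma$. If $F_\sigma$ is nonempty, it is the set of fillings of a frame. The groups are the colour classes of the bucket, and every other index is a group of its own. For $\tau\in[\sigma]$ we have $|F_\tau|=|F_\sigma|$.

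We will use a theorem of Barvinok [6]: a complex square matrix whose entries all lie within distance $0.19$ of $1$ has a nonzero permanent.

**Lemma 10.** *Let $F$ have spread $\omega>0$, let $F_\sigma\neq\emptyset$ and $\tau\in[\sigma]$, and put $\Theta=1/(32L\omega)$. Every $\theta\in[0,\Theta]$ is admissible for $F_\sigma$ and $F_\tau$. Moreover, $\phi_\sigma(\theta)\le2\phi_\tau(\theta)$, and the two means of $S$ under $\mu_\theta$ differ by at most $1/4$.*

*Proof.* A swap changes $S$ by at most $\omega$, which gives admissibility.

Let $\tilde S=\sum(a-\min a)(y-\min y)$, summed over the rows that use the bucket. Then $0\le\tilde S\le N\omega$, and $S-\tilde S$ is constant on $F$. On $F_\sigma$, the uniform mean of $e^{\theta\tilde S}$ is a product of normalised permanents, one for each colour. For complex $|\theta|\le4\Theta$, their entries are within $e^{1/16}-1<0.19$ of $1$.

By Barvinok's theorem this mean has an analytic logarithm $\psi_\sigma$ on the disc, with $\psi_\sigma(0)=0$ and $\mathrm{Re}\,\psi_\sigma\le4\Theta N\omega$. Carathéodory's inequality bounds the modulus of its $k$th Taylor coefficient by $8\Theta N\omega(4\Theta)^{-k}$. The same holds for $\psi_\tau$.

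The colours contribute independently to $\tilde S$. The $k$th moment of one contribution is a symmetric polynomial of degree at most $k$ in the scores of that colour. For $k\le d$ it is therefore determined by the signature. Hence $\psi_\sigma$ and $\psi_\tau$ agree up to order $d$, and for $0\le\theta\le\Theta$,
$$|\psi_\sigma'(\theta)-\psi_\tau'(\theta)|\le16N\omega\sum_{k>d}k4^{-k}\le16N\omega\,2^{-d}.$$
The left side is the difference of the means, and the right side is at most $1/4$ because $N\omega\le V$. Integrating gives $|\psi_\sigma(\theta)-\psi_\tau(\theta)|\le N2^{-d}<\ln2$. ∎

Given an integer $G\ge0$, let $n(\cdot)$ count the arrangements in a set that have $S\ge s$, and let $n^-(\cdot)$ count those with $S\ge s-G$.

**Lemma 11.** *If $F$ has spread at most $G/\Lambda$ and $\tau\in[\sigma]$, then*
$$n(F_\sigma)\le Q_0\,n^-(F_\tau)+\tfrac\gamma2\,n^-(F_\sigma).$$

*Proof.* Put $u=s-G$. The claim is immediate if $F_\sigma$ is empty, if $u\le0$, or if $u>V$. It is also immediate if the spread is zero, since $S$ is then constant on $F$. Otherwise take $\Theta$ from Lemma 10.

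Since $S$ is an integer in $[0,V]$, the following hold under any distribution:

- if its mean is at least $u-1/2$, then $\Pr(S\ge u)\ge1/(2V)$;
- if its mean is at most $u-c$, where $c>0$, then $\Pr(S<u)\ge c/V$.

We use superscripts to indicate the frame.

Suppose first that the mean under $\mu^\tau_\Theta$ is at least $u-1/2$. Let $\theta\geq 0$ be the least parameter with this property. If $\theta=0$, then $n^-(F_\tau)\ge|F_\tau|/(2V)$ and we are done. If $\theta>0$, the mean equals $u-1/2$. The Chernoff bound, Lemma 10 and (2) then give
$$\mu_0^\sigma(S\ge s)\le2\phi_\tau(\theta)e^{-\theta u}\le32LNV^2\,\mu_0^\tau(S\ge u).$$

In the remaining case, Lemma 10 shows that the mean under $\mu^\sigma_\Theta$ is at most $u-1/4$. Now (3) gives
$$n(F_\sigma)\le16LNV\,e^{-\Theta G}\,n^-(F_\sigma).$$
As $\Theta G\ge\Lambda/(32L)$, the factor in front is at most $\gamma/2$. ∎

### B. Combining the buckets

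For a full colouring $\sigma$, let $n(\sigma)$ be the number of solutions that induce it. Put $Q=(2Q_0/\gamma^2)^B=2^{O(b^{11})}$, using the largest $B$ of any plan. We call $\sigma$ *good* if it is legal and
$$n(\sigma)\,|[\sigma]|\le Q\,\Omega(s).$$
A good colouring is not much more likely under a random solution than under a uniform draw from its class.

**Proposition 12.** *For some plan, at least $\Omega(s)/(2\Pi)$ solutions induce good colourings.*

*Proof.* We may assume $\Omega(s)>0$. By Proposition 9, some plan is fitted by at least $\Omega(s)/\Pi$ solutions. Let $K$ be its anchor and $G$ the gain of $K$. Sorting $K$ is an injective map that raises $S$ by $G$, so
$$n^-(\{\pi:\pi\supseteq K\})\le\Omega(s).\tag{4}$$

Let $\pi$ be a uniformly random solution. Let $\sigma_t$ be the colouring it induces on bucket $t$, and let $F^t$ be its fibre for this bucket. Define the conditional probabilities
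$$\alpha_t=\Pr(\sigma_t\mid\sigma_1,\dots,\sigma_{t-1}),\qquad\beta_t=\Pr(\sigma_t\mid F^t)=\frac{n(F^t_{\sigma_t})}{n(F^t)},$$
both evaluated at $\pi$. The fibre determines $\sigma_1,\dots,\sigma_{t-1}$. Given the fibre, the mean of $\alpha_t/\beta_t$ is therefore a sum of values of one probability distribution, and is at most $1$. Hence $\alpha_t\le\beta_t/\gamma$ except with probability at most $\gamma$.

Suppose that bucket $t$ has at least two indices. Then it avoids the anchor, so a fibre that has one member containing $K$ consists of such members. By (4), the probability that $\pi\supseteq K$ and $n(F^t)<\gamma\,n^-(F^t)$ is at most $\gamma$. The same holds with $F^t_{\sigma_t}$ in place of $F^t$.

Over all buckets, these three kinds of exception have probability at most $3LN\gamma=1/(2\Pi)$. So at least $\Omega(s)/(2\Pi)$ solutions fit the plan and are not exceptional. Take one of them.

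If bucket $t$ has more than one colour, its spread is at most $G/\Lambda$. Averaging Lemma 11 over $\tau\in[\sigma_t]$ gives
$$n(F^t_{\sigma_t})\le\frac{Q_0\,n^-(F^t)}{|[\sigma_t]|}+\frac\gamma2\,n^-(F^t_{\sigma_t})\le\frac{Q_0\,n(F^t)}{\gamma\,|[\sigma_t]|}+\frac12\,n(F^t_{\sigma_t}).$$
Therefore
$$\alpha_t\le\frac{\beta_t}\gamma\le\frac{2Q_0}{\gamma^2\,|[\sigma_t]|}.$$
If bucket $t$ has one colour, then $|[\sigma_t]|=1$ and this bound on $\alpha_t$ is trivial. Multiplying over $t$, we get $n(\sigma)/\Omega(s)=\prod_t\alpha_t\le Q/|[\sigma]|$. ∎

### C. The algorithm

We first compute a rough estimate.

> **Algorithm 1: Rough**
>
> *Input:* an instance and an integer $s$.
>
> 1. If $N\le1$ or $s>S_{\max}$, return $\Omega(s)$ exactly.
> 2. For each plan and each class $C$ of legal colourings with a common signature, repeat $T=\lceil16\Pi\Sigma Q\rceil$ times:
>    - Draw $\sigma$ uniformly from $C$.
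>    - For each colour $c$ and each $u\in\{0,\dots,V\}$, estimate within a factor $2$ the number of arrangements of subinstance $c$ with value at least $u$. Call the estimate $\hat\Omega_c(u)$.
>    - Record $|C|\cdot\max\prod_c\hat\Omega_c(u_c)$, maximising over $u_1+\dots+u_4\ge s$.
> 3. Return the largest recorded number.

**Proposition 13.** *With probability at least $3/4$, Rough returns $\Omega(s)$ within a factor $2^{O(b^{11})}$. It uses $2^{O(b^{11})}$ steps and $2^{O(b^{11})}$ estimates for subinstances with at most $\lceil N/2\rceil$ rows.*

*Proof.* We compute class sizes and draw uniform members by dynamic programming over the indices of each bucket, with the partial signature as the state. This gives the cost. Using medians, we may assume that with probability $19/20$ all the estimates $\hat\Omega_c$ are correct.

With exact counts, the maximum in Step 2 lies between $n(\sigma)/(V+1)^4$ and $n(\sigma)$. So each recorded number is within a factor $2^{O(b)}$ of $Y=|C|\,n(\sigma)$.

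Each solution induces only one colouring, so $\mathrm EY\le\Omega(s)$. By Markov's inequality, with probability $19/20$ no $Y$ exceeds $20\Pi\Sigma T\,\Omega(s)$.

For the lower bound, let $Y'=Y$ if $\sigma$ is good, and $Y'=0$ otherwise. By Proposition 12, some plan and class have $\mathrm EY'\ge\Omega(s)/(2\Pi\Sigma)$. Since $Y'\le Q\,\Omega(s)$, a draw from this class has $Y'\ge\Omega(s)/(4\Pi\Sigma)$ with probability at least $1/(4\Pi\Sigma Q)$. All $T$ draws miss with probability at most $e^{-4}$. ∎

If we used Rough recursively, its errors would multiply over all the subproblems. We therefore remove the error at each level, using the method of Sinclair and Jerrum [7].

**Proposition 14** (Sinclair and Jerrum)**.** *Consider a rooted tree with all leaves at depth $N$, in which every node has at most $\Delta$ children. Suppose that an oracle lists the children of a node and estimates the number of leaves below it within a factor $Q'$, with probability $3/4$. Then the number of leaves can be estimated within a factor $1\pm\varepsilon$ using $\mathrm{poly}(N,\Delta,Q',1/\varepsilon)$ steps and oracle calls.*

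Since we need the dependence on $Q'$, we recall the argument in the Appendix.

*Proof of Theorem 1.* Return $0$ if $s>S_{\max}$. Otherwise, let a node at depth $i$ be a choice of the rows with first indices $1,\dots,i$ that extends to a solution. We can test this by sorting the remaining indices. A node has at most $N^{L-1}$ children. The leaves below it are the solutions of a subinstance with a shifted threshold, so Rough can serve as the oracle in Proposition 14.

Let $t(n)$ be the time needed for an estimate within a factor $2$ on subinstances with at most $n$ rows. Passing to a subinstance does not increase $b$. Propositions 13 and 14 give
$$t(n)\le2^{O(b^{11})}\,t(\lceil n/2\rceil).$$
The recursion has depth at most $b$, so $t(N)=2^{O(b^{12})}$. Accuracy $\varepsilon$ is needed only at the top level, where it costs a factor $\mathrm{poly}(1/\varepsilon)$. ∎

## VII. Polynomial Time Away from the Maximum

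When $s$ is not close to $S_{\max}$, a constant number of groups is enough, and we need no recursion. The reason is that $\Omega$ grows at a bounded rate as the threshold decreases. Set
$$m=\lceil L/\delta^2\rceil,\qquad C=1+4(m!)^{L-1}/\delta .$$
Instances with $N<m$ can be solved by enumeration, so we assume $N\ge m$.

**Lemma 15.** *If $u\le S_{\max}-\delta NA$, then $\Omega(u-A/2)\le C\,\Omega(u)$.*

*Proof.* Take an arrangement with $u-A/2\le S<u$, and a uniformly random set $K$ of $m$ of its rows. For fixed thresholds, each of the $L$ counts on the right of (1) is hypergeometric, with variance at most $m/4$. So the mean of their minimum is at least the minimum of their means, less $\sqrt{Lm}/2$. Applying (1) also to the sorted arrangement, we find that the expected gain of $K$ is at least
$$\frac mN(S_{\max}-S)-\frac{A\sqrt{Lm}}2\ge\frac{m\delta A}2 .$$
A gain is at most $mA$. Hence at least a fraction $\delta/4$ of the sets have gain at least $m\delta A/4\ge A/2$.

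Sorting such a set produces an arrangement with $S\ge u$. Given that arrangement and the first indices of the rows in $K$, there are at most $(m!)^{L-1}$ possible originals. Double counting gives $\Omega(u-A/2)-\Omega(u)\le(C-1)\Omega(u)$. ∎

*Proof of Theorem 2.* Let $k$ be the least integer with $C^k\ge36LN/\varepsilon$. Put $u=s-kA/2$ and $\Theta=4\ln C/A$. Then
$$\Omega(u)\le C^k\Omega(s),\qquad e^{-\Theta(s-u)}=C^{-2k},\qquad C^k=O(N/\varepsilon).$$

Divide each range $[0,A_l]$ into $r=\lceil32L\Theta A\rceil$ equal intervals, and group the indices accordingly. The number $r$ depends only on $L$ and $\delta$. The *table* of an arrangement records how many rows use each combination of groups. We enumerate the at most $(N+1)^{r^L}$ tables with the correct margins.

Each table defines a frame. If its entries are $n_c$, every arrangement with this table corresponds to $\prod_cn_c!$ fillings. So the number of these arrangements is known, and it remains to estimate $\mu_0(S\ge s)$ in each frame.

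A swap changes $S$ by at most $A/r$, so every $\theta\in[0,\Theta]$ is admissible. Consider the chain that picks swap $e$ with probability $1/(LNm_e)$ and resamples from $\mu_\theta$ on $\{x,x^e\}$, and otherwise stays put. It is lazy, and by Proposition 6 its spectral gap is at least $1/(8LN)$. Every filling has probability at least $e^{-\Theta NA}(N!)^{-L}$. Hence we can sample from $\mu_\theta$ with any inverse polynomial error in polynomial time.

Take a grid on $[0,\Theta]$ with $O(N)$ points, including both ends, and spacing at most $1/(100NA)$. The function $h(\theta)=\mu_\theta(S\ge u)$ has $|h'|\le NA$, so it changes by at most $0.01$ between neighbouring points. Estimate it within $0.01$ at every point.

If no estimate reaches $1/2$, discard the table. In this case $h(\Theta)\le0.51$, and (3) gives
$$\mu_0(S\ge s)\le9LNC^{-2k}\mu_0(S\ge u).$$
The discarded tables therefore contain at most $9LNC^{-2k}\Omega(u)\le\varepsilon\Omega(s)/4$ solutions.

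Otherwise, let $\theta$ be the first point whose estimate reaches $1/2$. Either $\theta=0$ and $h(0)\ge0.49$, or $0.49\le h(\theta)\le0.52$. In both cases, using (2) in the second,
$$\phi(\theta)e^{-\theta u}\le20LN\,\mu_0(S\ge u).$$
Now write
$$\mu_0(S\ge s)=\phi(\theta)e^{-\theta u}\ \mathrm E_{\mu_\theta}\big[e^{-\theta(S-u)}\mathbf 1_{S\ge s}\big].$$
The variable in brackets lies in $[0,1]$. We estimate its mean to additive error $\varepsilon/(80LNC^k)$ with polynomially many samples. Summed over the tables, the resulting error is at most $\varepsilon C^{-k}\Omega(u)/4\le\varepsilon\Omega(s)/4$.

Finally, we estimate $\phi(\theta)$ within a factor $1\pm\varepsilon/4$ as the product of its ratios at consecutive grid points. Each ratio is the mean of a variable in $[1,e^{0.01}]$ under a distribution that we can sample. The three errors together stay within a factor $1\pm\varepsilon$. There are polynomially many estimates, so we can make all of them correct with probability $3/4$. ∎

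## VIII. Related Work

Copula support and its two normalisations are due to Tatti [1]. The partition test extends Webb's productive itemsets [2]. Up to normalisation, the support is an empirical multivariate Spearman's rho [8]. Sugiyama and Borgwardt [9] use it to search for significant interactions among continuous features. These works do not compute the permutation tail.

Very small permutation $p$-values are a familiar problem in genomics. He et al. [10] give a geometric approximation for two-sample linear statistics, and Peschel et al. [11] give a recent general framework. To our knowledge, neither comes with a worst-case guarantee of arbitrary relative accuracy. Two-sample statistics with small integer scores have exact polynomial-time algorithms [12]. With large scores they are closely related to counting knapsack solutions [13].

For two blocks, the moment generating function of $S$ is a permanent, which can be approximated in polynomial time [14], [15]. Dyer, Jerrum and Müller [16] proved rapid mixing of swaps on monotone bipartite graphs. Zhong [17] analysed samplers for permutations weighted by Spearman's distances, in a range of temperatures. These methods concern a single permutation. Our concern is three or more blocks, and we have not tried to exploit the case $L=2$. In higher dimensions, Barvinok [6], [18] approximates permanents of tensors in quasi-polynomial time when all entries are close to $1$. Our weights $e^{\theta f(p)}$ can have unbounded ratios, and a generating function does not by itself give a tail probability.

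We borrow several ideas. Lemma 10 uses Barvinok's zero-free region and his truncation of the logarithm. Daskalakis and Papadimitriou [19] used matching power sums to compare sums of independent indicators. The proof of Proposition 6 follows Knabe [20] and Caputo's reduction to three particles [21]. The removal of error is due to Sinclair and Jerrum [7], building on [22]. A recursion of logarithmic depth with sampling at each level was used by Gore et al. [23] for context-free languages. The new ingredients are the split in Proposition 9 and the bound in Proposition 12.

## IX. Concluding Remarks

We showed that the exact upper-tail significance of a real-valued itemset, under any partition model, can be approximated to relative error. The time is quasi-polynomial for itemsets of polylogarithmic size. It is polynomial for a fixed number of blocks when the support is bounded away from its maximum.

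We did not obtain polynomial time for all thresholds, even with three blocks, and this is the main question left. Our argument loses a factor for every bucket at every level of the recursion, so a polynomial bound seems to need a different idea.

Theorem 1 also needs scores with few bits. Ranks provide these, but other threshold distributions may not. In the other direction, Proposition 5 uses general integer scores. We do not know whether the lower tail remains hard for products of a few ranks.

## Appendix

### A. Proof of Proposition 5

We reduce from numerical three-dimensional matching, which is strongly NP-complete [24]. We are given integers $x_i,y_i,z_i\in[0,U]$ with total $Nt$, and must form triples that each sum to $t$.

Put $C=NU^3+1$, and use the scores $C+x_i$, $C+y_i$ and $C+z_i$. Summing over the rows,
$$S=NC^3+C^2Nt+CE+\sum xyz,\qquad E=\sum(xy+yz+zx).$$
We have $2E=\sum(x+y+z)^2-\sum(x^2+y^2+z^2)$. So $E$ is at least the integer
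$$E_0=\tfrac12\Big(Nt^2-\sum(x^2+y^2+z^2)\Big),$$
with equality exactly when every triple sums to $t$. Since $0\le\sum xyz<C$, the triples exist if and only if some arrangement has $S\le NC^3+C^2Nt+CE_0+C-1$. ∎

### B. Proof of Proposition 6

Put $\eta=1/(32L)$. Let $J_e$ be the orthogonal projection in $L^2(\mu)$ that subtracts from a function its conditional mean on each pair $\{x,x^e\}$. The inner sum in the proposition is $\langle h,J_eh\rangle$.

Let $H=\sum_eJ_e/m_e$. Swaps connect all fillings, so the kernel of $H$ consists of the constants. It is therefore enough to show that $H^2\succeq H/8$.

We begin with a comparison. Let $E$ be a set of swaps. Suppose that each of its orbits, viewed as a graph, has diameter at most $2$ and Laplacian spectral gap $\lambda$. On an orbit, $\mu_{\max}\le e^{2\eta}\mu_{\min}$. Writing $\bar h$ for the unweighted mean on the orbit, its contribution to $\sum_{e\in E}\langle h,J_eh\rangle$ is at least
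$$\frac{\lambda\mu_{\min}}2\sum_x(h(x)-\bar h)^2\ge\frac\lambda2e^{-2\eta}\sum_x\mu(x)(h(x)-\bar h)^2 .$$
Thus the nonzero eigenvalues of $H_E=\sum_{e\in E}J_e$ are at least $\frac\lambda2e^{-2\eta}$, that is,
$$H_E^2\succeq\frac\lambda2e^{-2\eta}H_E.\tag{5}$$

Two distinct swaps $e,e'$ are related in one of three ways.

*They share no slot.* Since $S$ is a sum over slots, $\mu$ is a product measure on each of their four-point orbits. So $J_e$ and $J_{e'}$ commute, and $J_eJ_{e'}\succeq0$.

*They share a slot and belong to the same group.* They then lie in a unique set $E$ of three swaps on three slots of that group. Its orbits are copies of $K_{3,3}$, for which $\lambda=3$. By (5), $H_E^2-H_E\succeq H_E/4$.

Let $H_g$ be the sum of $J_e$ over a group $g$ of size $m\geq 2$. Each of its swaps lies in $m-2$ such sets $E$. Using also the first case,
$$H_g^2\succeq H_g+\sum_E(H_E^2-H_E)\succeq\Big(1+\frac{m-2}4\Big)H_g\succeq\frac m4H_g .$$

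*They share a slot and belong to different groups.* The groups are then in different blocks, so the orbits are four-cycles, for which $\lambda=2$. By (5),
$$J_eJ_{e'}+J_{e'}J_e\succeq-2\eta\,(J_e+J_{e'}).$$
For fixed $e$, the sum of $1/m_{e'}$ over such $e'$ is at most $2L$.

Expanding $H^2$ and using the three cases, we obtain
$$H^2\succeq\tfrac14H-4\eta LH=\tfrac18H .$$
∎

### C. Proof of Proposition 14

Take medians of repeated oracle calls, and store each answer when it is first needed. We may then assume that all answers used are correct. At a leaf, use the exact value $1$.

Give each edge the answer at its lower end as its weight, and run the lazy random walk on the weighted tree. An edge and all the edges below it have total weight at most $NQ'^2$ times its own. A set of nodes that avoids the root is covered by the subtrees hanging from its boundary edges. Hence the conductance is at least $1/(4NQ'^2)$, and the walk mixes in polynomial time [7].

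The stationary distribution is uniform on the leaves and gives them total mass at least $1/(2NQ')$. The same holds for every subtree, so we can sample the leaves below any node almost uniformly.

Starting at the root, estimate by sampling the share of the leaves under each child. Move to the child with the largest estimate, whose share is at least $1/(2\Delta)$ with high probability, and repeat. With polynomially many samples, each chosen share is known within a factor $1\pm\varepsilon/(4N)$. The product of their reciprocals is the required estimate. ∎
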